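# The Modified Optimal Velocity Model: Conditions for a Phantom Jam to Spread Exactly at the Linear Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which a phantom jam advances through a platoon is usually predicted from linearized equations, although the jam itself is non-linear. In this paper, we give conditions under which this prediction is exact for the Modified Optimal Velocity Model (MOVM). The drivers have sensitivity $a$, the optimal velocity function has slope $d>a/2$ at the equilibrium, and the delays satisfy $a\sup\tau_n<\pi/2$ and have a limiting distribution $\mu$. We impose two explicit conditions. The first holds, for instance, for a common delay of at most $1/(2a)$, and for unequal delays of at most $1/(6a)$. The second holds at a steepest headway, and on an interval around it for the Bando function. Suppose also that the delays are periodic, or that the optimal velocity function is affine near the equilibrium. Then, after any bounded maneuver of the leader that begins by braking or by accelerating, a headway deviation of fixed size first reaches vehicle $N$ or beyond at time $c_*N+o(N)$, where
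$$c_*=\max_{\sigma>0}\frac1\sigma\int\log\Big(1+\frac{\sigma}{d}+\frac{\sigma^2e^{\sigma\tau}}{ad}\Big)\,\mathrm d\mu(\tau).$$
Neither this size nor $c_*$ depends on the maneuver. The proof needs no comparison principle and no traveling wave, and it applies on both sides of the Hopf boundary.

## I. Introduction

A brief slowdown of one vehicle can grow into a congestion wave that runs backward through highway traffic. The speed of such a "phantom jam" decides how early an approaching driver must be warned, and whether the jam moves up the road or is carried down it. One would therefore like to compute this speed from the parameters of a car-following model.

Kamath, Jagannathan and Raina [1] studied the MOVM, in which a platoon on a straight road follows the optimal velocity law with driver-dependent reaction delays. They found the boundary of local stability, and proposed the Hopf bifurcation at that boundary as a mechanism for phantom jams. They also considered the time that a perturbed platoon needs to equilibrate. Their analysis is local, and it does not determine how fast a disturbance travels.

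In this paper, we determine the speed of the upstream front in the non-linear model, under the conditions listed in Section I-B. There are two obstacles. First, the large oscillations inside the jam might push the front faster than linear theory predicts. Second, they might cancel the small precursor that runs ahead of the jam, and so hold the front back. In Fisher–KPP equations, a comparison principle excludes both. No such principle is available in a string-unstable platoon.

### A. Related work on car-following models and fronts

The optimal velocity model is due to Bando *et al.* [2], and a delay was added in [3]. On a ring road, Orosz and Stépán [4] showed that its Hopf bifurcations can be subcritical. Recently, Ikeda and Miyaji [5] constructed stop-and-go waves for steep optimal velocity functions. These works concern special solutions, rather than the speed selected by a localized disturbance.

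For an open road, Mitarai and Nakanishi [6], Ward and Wilson [7], and Treiber and Kesting [8] distinguished convective from absolute instability by computing how disturbances spread in linearized models. These are the works closest to ours, and our formula is the linear signal velocity of this approach, written for the MOVM. To our knowledge, the validity of that prediction for the non-linear model has so far rested on simulations.

More generally, linear prediction of front speeds is part of the marginal stability conjecture; see [9], [10]. Collet and Eckmann [11] used weighted energy estimates to bound the speed from above in the Swift–Hohenberg and related equations. Avery and Scheel [12] proved front selection for parabolic equations without a comparison principle, together with the logarithmic correction to the position. They assume a marginally stable front with a stable wake, and treat an open class of initial data. Our conclusion concerns only the speed, but it holds for maneuvers of every size and assumes nothing about the wake.

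We borrow four ideas. Our multiplier belongs to the Popov and Zames–Falb tradition [13]. Our treatment of quadratic terms is modeled on the Hadeler–Rothe example [14]. Continuation from large Laplace variables underlies the pinch criterion of Briggs [15]. Cutoffs built by repeated convolution are described in [16, Section 1.3].

### B. Our contributions

Throughout, the flow is unstable to long waves and the delays satisfy assumption (A2) below. We use a concavity condition (C) on the delays and a slope condition (S) on the Optimal Velocity Function (OVF).

1. We verify (C) for identical drivers with $a\tau\le1/2$ or $d\ge a$, and for unequal delays with $a\tau_n\le1/6$. We verify (S) at every steepest headway, which covers the whole sloping branch of a saturated constant time-gap policy. We also verify it near the inflection point of the Bando OVF.
2. Under (C) and (S), we prove that the gain of a non-linear driver, in a suitably weighted norm, is at most the linear gain. Hence no jam reaches vehicle $N$ before time $c_*N-o(N)$.
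3. Under the same conditions, every maneuver that begins by braking or by accelerating produces a deviation of size at least $e^{-o(N)}$ at time $c_*N+o(N)$.
4. If, in addition, the delays are periodic or the OVF is affine near the equilibrium, we prove that a deviation of fixed size arrives at that time (Theorem 1). The affine case includes independent random delays.
5. In these two cases, (C) alone implies that the front cannot remain slower than the linear prediction, up to an error that vanishes with the detection threshold (Theorem 2).

Section II describes the model, and Section III studies the linear prediction. Sections IV, V and VI treat the earliest arrival time, the precursor and the amplitude of the front. Section VII combines these into the main theorems, and Section VIII concludes.

## II. Models

### A. The setting

Vehicles $n=0,1,2,\dots$ travel in one lane, led by vehicle $0$. No vehicle affects those ahead of it, so a finite platoon is an initial segment of this one. Let $x_n$ be the position and $y_n=x_{n-1}-x_n$ the headway. For $t\le0$ the flow is uniform: $x_n(t)=v^*t-ny^*$.

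The leader's speed is $v^*+z_0(t)$. We call $z_0$ a *maneuver* if it is continuous and bounded, vanishes for $t\le0$, and, on some interval $[0,t_1]$, does not change sign and is not identically zero. After $t_1$, no sign condition is imposed.

### B. The Modified Optimal Velocity Model

Each follower obeys
$$\ddot x_n(t)=a\big(V(y_n(t-\tau_n))-\dot x_n(t-\tau_n)\big),\qquad n\ge1,\tag{1}$$
with $a>0$ and $v^*=V(y^*)$. For equal delays, this is the system of [1]. For unequal delays, the relative-coordinate equations printed there evaluate the predecessor's speed at the follower's delay. We keep (1), in which each driver has one delay. We assume the following throughout.

**(A1)** The OVF $V:\mathbb R\to\mathbb R$ is bounded, non-decreasing and Lipschitz with constant $L$. It is $C^2$ near $y^*$, and $d:=V'(y^*)>a/2$.

**(A2)** The closure $\mathcal T$ of $\{\tau_n\}$ lies in $[0,\pi/(2a))$, and the empirical distribution of $\tau_1,\dots,\tau_n$ converges weakly to a probability measure $\mu$.

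Our $d$ is the $\tilde d$ of [1], and $d>a/2$ is the classical condition for long-wave instability [2]. The model has no separate collision rule, so $V$ is defined for all real headways. The convergence in (A2) holds for periodic delays, and almost surely for independent, identically distributed ones.

Put $F(u)=V(y^*+u)-v^*$, and define
$$\xi_n=x_n-v^*t+ny^*,\quad z_n=\dot\xi_n,\quad u_n=\xi_{n-1}-\xi_n,\quad w_n=F(u_n),\quad r_n=d\,u_n-w_n .$$
Thus $u_n=y_n-y^*$. These functions vanish for $t\le0$, and (1) becomes
$$z_n(t)+a^{-1}\dot z_n(t+\tau_n)=w_n(t),\qquad t\in\mathbb R.\tag{2}$$
The equation $\dot z(t)=-az(t-\tau)$ is exponentially stable, uniformly for $\tau\in\mathcal T$. Together with (A1), this gives, for $n\ge1$ and $t\ge0$,
$$|z_n|+|\dot z_n|\le C,\qquad|\xi_n(t)|\le Ct,\qquad|r_n|\le C\min(|u_n|,u_n^2).\tag{3}$$
Constants $C$ depend only on $a$, $V$, $y^*$ and the delays. Terms written $o(\cdot)$, and the meaning of "large $n$," may also depend on the maneuver and on other fixed parameters.

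### C. The arrival time

For $\epsilon>0$, the time at which the jam reaches position $N$ in the platoon is
$$T_N(\epsilon)=\inf\{t:\ |u_n(t)|\ge\epsilon\text{ for some }n\ge N\}.$$

Write $j=\sqrt{-1}$, $\hat f(s)=\int_{\mathbb R}e^{-st}f\,\mathrm dt$ and $\langle f,g\rangle_\sigma=\int_{\mathbb R}e^{-2\sigma t}fg\,\mathrm dt$, with norm $\|\cdot\|_\sigma$. Define
$$R_\tau(s)=1+\frac{se^{s\tau}}a,\qquad Q_\tau(s)=1+\frac{sR_\tau(s)}d,\qquad Q_n=Q_{\tau_n}.$$
Equation (2) says that $\hat w_n=R_{\tau_n}\hat z_n$. Since $\dot u_n=z_{n-1}-z_n$, we obtain the exact relation
$$Q_n(s)\hat z_n(s)=\hat z_{n-1}(s)-\frac sd\,\hat r_n(s),\qquad\operatorname{Re}s>0.\tag{4}$$
The Cauchy–Schwarz inequality and Plancherel's theorem give, for $\sigma>0$,
$$|\xi_n(t)|\le\frac{e^{\sigma t}}{\sqrt{2\sigma}}\|z_n\|_\sigma,\qquad\|u_n\|_\sigma\le\frac{\|z_{n-1}\|_\sigma+\|z_n\|_\sigma}\sigma.\tag{5}$$

## III. The linear prediction

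We first identify the candidate speed. We then derive an inequality for $Q_\tau$ that is strong enough to absorb the non-linearity.

### A. The predicted speed

For $\sigma>0$, let
$$\ell(\sigma)=\int\log Q_\tau(\sigma)\,\mathrm d\mu(\tau),\qquad c(\sigma)=\frac{\ell(\sigma)}\sigma,\qquad\Lambda_n(\sigma)=\sum_{k=1}^n\log Q_k(\sigma).$$
By (A2), $\Lambda_n(\sigma)=n\ell(\sigma)+o(n)$. Near zero,
$$c(\sigma)=\frac1d+\frac{2d-a}{2ad^2}\,\sigma+O(\sigma^2).$$
For large $\sigma$, we have $\ell(\sigma)=\sigma\int\tau\,\mathrm d\mu+2\log\sigma+O(1)$. Thus $c(\sigma)$ approaches both of its limits from above, and
$$c_*:=\max_{\sigma>0}c(\sigma)>\max\Big(\frac1d,\int\tau\,\mathrm d\mu\Big).\tag{6}$$
Let $\sigma_*$ be the smallest maximizer. It satisfies $\ell'(\sigma_*)=c_*=\ell(\sigma_*)/\sigma_*$, which are the saddle-point equations for a linear signal velocity.

### B. The concavity condition

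We call $\sigma>0$ *admissible* for $\tau$ if $(\log Q_\tau)''(\sigma)<0$ and $(\log R_\tau)''(\sigma)<0$. Our condition on the delays is

**(C)** $\sigma_*$ is admissible for every $\tau\in\mathcal T$.

To make it explicit, drop the subscript and put $q=\sigma\tau$ and $P=\sigma R$. Then $\sigma$ is admissible if and only if
$$\Delta:=R'^2-RR''=\frac{e^q}{a^2}\big(e^q-a\tau(2+q)\big)>0\tag{7}$$
and $J>d$, where
$$J:=\frac{P'^2}{P''}-P=\frac{R^2+\sigma^2\Delta}{2R'+\sigma R''}=\frac{ae^{-q}+\sigma(2-2q-q^2)+2\sigma^2e^q/a}{2+4q+q^2}.\tag{8}$$

Inequality (7) persists as $\sigma$ increases. It always holds when $a\tau\le1/2$. It also holds when $\sigma\ge1.2a$, because $q(2+q)e^{-q}<1.18$.

Next, $J'=P'(P''^2-P'P''')/P''^2$ has the sign of
$$e^q\,\frac{4+4q+2q^2}{6+6q+q^2}-a\tau,$$
which is non-decreasing in $\sigma$. Moreover, $J(0)=a/2<d$, and (8) gives $J\ge\sigma^2/(2a)-\sigma$. Hence the admissible weights form a half-line, and all large weights are admissible, uniformly in $\tau$.

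Now let $W_\tau=\sigma(\log Q_\tau)'-\log Q_\tau$. Then $W_\tau'=\sigma(\log Q_\tau)''$ and $\sigma^2c'(\sigma)=\int W_\tau\,\mathrm d\mu$. So, under (C), $c(\sigma)$ is strictly decreasing on $[\sigma_*,\infty)$. Also, $W_\tau$ increases with $\tau$, because
$$\partial_\tau\Big(\frac{\log Q_\tau}\sigma\Big)=\frac{\sigma^2e^q}{ad+a\sigma+\sigma^2e^q}$$
increases with $\sigma$. Finally, with $p=P/d$,
$$W_\tau>0\iff\frac{\sigma P'}P>\Big(1+\frac1p\Big)\log(1+p),\tag{9}$$
and the last expression increases with $p$.

We now verify (C) in three cases, rescaling time so that $a=1$.

*Identical delays with $\tau\le1/2$.* The function $W_\tau$ is positive near zero and vanishes at $\sigma_*$. So $J>d$ somewhere in $(0,\sigma_*)$, and hence at $\sigma_*$. Inequality (7) is automatic.

*Identical delays with $\tau>1/2$ and $d\ge1$.* The same argument gives $J(\sigma_*)>d$, and $W_\tau\le0$ on $[\sigma_*,\infty)$. For $d=1$, direct evaluation gives $W_{1/2}(1.2)>1.66-1.58>0$. By (9) and monotonicity in $\tau$, we have $W_\tau(1.2)>0$ throughout this case. Thus $\sigma_*>1.2$, and (7) holds.

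*Arbitrary delays in $[0,1/6]$.* Let $\sigma=\sigma_*$. Since $\int W_\tau\,\mathrm d\mu=0$, we have $W_0\le0$. Inserting $\log(1+p)<p/\sqrt{1+p}$ in (9) gives
$$d<\frac{(1+\sigma)^3}{2+3\sigma}\le\frac12+\frac34\sigma+\frac38\sigma^2 .$$
Using $e^{-q}\ge1-q$ and $e^q\ge1+q+q^2/2$ in (8), we find
$$(2+4q+q^2)\Big(J-\frac12-\frac34\sigma-\frac38\sigma^2\Big)\ge\Big(\frac\sigma2-3q\Big)+\Big(\frac54\sigma^2-5\sigma q-\frac{q^2}2\Big)+\sigma q\Big(\frac\sigma2-\frac74q\Big).$$
Each bracket is non-negative, since $q\le\sigma/6$. Hence $J>d$, and (7) is again automatic. We summarize.

**Lemma 1.** *Under (C), every $\sigma\ge\sigma_*$ is admissible for all $\tau\in\mathcal T$, and $c(\sigma)$ is strictly decreasing on $[\sigma_*,\infty)$. Condition (C) holds if the delays are identical and either $a\tau\le1/2$ or $d\ge a$. It also holds if $a\tau_n\le1/6$ for all $n$.*

### C. A frequency-domain inequality

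Fix $\tau$ and an admissible $\sigma$. Write $Q_\circ=Q(\sigma)$, $R_\circ=R(\sigma)$ and $R'_\circ=R'(\sigma)$, and define
$$\eta=\Big(\log\frac QR\Big)'(\sigma)=\frac{R_\circ^2/d-R_\circ'}{Q_\circ R_\circ}.$$
By (7), $\sigma^2\Delta\le R_\circ^2$. So $J>d$ implies $dR_\circ'<R_\circ^2$, and therefore
$$0<\eta<\frac{R_\circ}{dQ_\circ}<\frac1\sigma,\qquad\kappa_1:=\frac\eta d-\frac{Q_\circ\eta^2}{2R_\circ}>0 .$$

Now let $Q$ and $R$ be evaluated at $s=\sigma+j\omega$. We have
$$|R-R_\circ|=\frac{e^q}a\,|se^{j\omega\tau}-\sigma|\le R_\circ'|\omega|,$$
$$|R|^2-R_\circ^2=\frac{\omega^2e^{2q}}{a^2}-\frac{2e^q}a\big(\sigma(1-\cos\omega\tau)+\omega\sin\omega\tau\big)\ge\Delta\omega^2 .$$
Put $B=1+j\eta\omega$. Then
$$\operatorname{Re}(Q\overline{RB})=\operatorname{Re}R-\eta\omega\operatorname{Im}R+|R|^2(\sigma+\eta\omega^2)/d .$$
We substitute $2R_\circ\operatorname{Re}R=|R|^2+R_\circ^2-|R-R_\circ|^2$ and $Q_\circ/R_\circ=1/R_\circ+\sigma/d$. This gives
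$$\begin{aligned}\operatorname{Re}(Q\overline{RB})-\frac{Q_\circ}{2R_\circ}\big(R_\circ^2+|RB|^2\big)&=\frac\sigma{2d}\big(|R|^2-R_\circ^2\big)-\frac{|R-R_\circ|^2}{2R_\circ}-\eta\omega\operatorname{Im}R+\kappa_1\omega^2|R|^2\\&\ge\omega^2\big(\Gamma+\kappa_1(|R|^2-R_\circ^2)\big),\end{aligned}$$
where
$$\Gamma=\frac{\sigma\Delta}{2d}-\frac{R_\circ'^2}{2R_\circ}-\eta R_\circ'+\kappa_1R_\circ^2=\frac12\Big(\frac{\sigma\Delta}d-\frac{R_\circ'^2}{R_\circ}+Q_\circ R_\circ\eta^2\Big).$$
Differentiating the formula for $\eta$ yields $Q_\circ R_\circ\eta'=(\Delta+R_\circ'^2)/R_\circ-Q_\circ R_\circ\eta^2$. Since $(\log Q)''(\sigma)=\eta'-\Delta/R_\circ^2$, it follows that
$$\Gamma=-\tfrac12Q_\circ R_\circ(\log Q)''(\sigma)>0 .$$
With $\kappa=\min(\kappa_1,\Gamma/R_\circ^2)>0$, we have proved the following.

**Lemma 2.** *If $\sigma$ is admissible for $\tau$, then, for all real $\omega$,*
$$\operatorname{Re}(Q\overline{RB})\ge\frac{Q_\circ}{2R_\circ}\big(R_\circ^2+|RB|^2\big)+\kappa\,\omega^2|R|^2.\tag{10}$$
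*The right side is at least $Q_\circ|RB|>0$, so in particular $|Q_\tau(\sigma+j\omega)|\ge Q_\tau(\sigma)$.*

## IV. The earliest arrival time

We now return to the non-linear model and show that it cannot outrun the linear prediction.

### A. The gain of a non-linear driver

For admissible $\sigma$, define
$$\nu_\tau(\sigma)=d\kappa\Big(\eta+\frac{2(2-\eta\sigma)^2}{\sigma(1-\eta\sigma)}\Big)^{-1}.$$
Under (C), the number $\nu_*=\min_{\tau\in\mathcal T}\nu_\tau(\sigma_*)$ is positive. For $\nu\ge0$, consider the following property of the OVF. There is a polynomial $\rho(w)=\alpha w+\beta w^2$, with $\beta\ge0$ and $\alpha^2\le4\nu\beta$, such that
$$V'(y)\big(1+\rho(V(y)-v^*)\big)\le d\quad\text{for almost every }y.\tag{11}$$
Our condition on the OVF is

**(S)** Property (11) holds with $\nu=\nu_*$.

Fix $n$ and a weight $\sigma$ admissible for $\tau_n$. Assume (11) with some $\nu\le\nu_{\tau_n}(\sigma)$. We omit the subscripts $n$ and $\sigma$, and set
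$$D=\dot w-\sigma w,\qquad\varphi=w+\eta D=(1-\eta\sigma)w+\eta\dot w .$$
These functions are bounded. On the line $\operatorname{Re}s=\sigma$, we have $\hat D=j\omega R\hat z$ and $\hat\varphi=RB\hat z$. Pairing (4) with $\varphi$ and using (10) gives
$$\langle z_{n-1},\varphi\rangle\ge\frac{Q_\circ R_\circ}2\|z\|^2+\frac{Q_\circ}{2R_\circ}\|\varphi\|^2+\kappa\|D\|^2+\frac1d\langle\dot r,\varphi\rangle .$$
The left side is at most $\frac{R_\circ}{2Q_\circ}\|z_{n-1}\|^2+\frac{Q_\circ}{2R_\circ}\|\varphi\|^2$. Hence
$$\frac{R_\circ}{2Q_\circ}\big(\|z_{n-1}\|^2-Q_\circ^2\|z\|^2\big)\ge\kappa\|D\|^2+\frac1d\langle\dot r,\varphi\rangle.\tag{12}$$

We show that the right side is non-negative. By (11),
$$r=\tfrac12\alpha w^2+\tfrac13\beta w^3+M(u),$$
where $M$ is Lipschitz and non-decreasing. Both $M(u)$ and $w$ are non-decreasing functions of $u$, so $\langle\partial_tM(u),\dot w\rangle\ge0$. Integration by parts gives
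$$\langle\partial_tM(u),w\rangle=2\sigma\int e^{-2\sigma t}\Big(\int_0^{u(t)}F\,\mathrm dM\Big)\mathrm dt\ge0 .$$
As $0<\eta\sigma<1$, it follows that
$$\langle\dot r,\varphi\rangle\ge\int e^{-2\sigma t}\rho(w)\big(\sigma w^2+(1+\eta\sigma)wD+\eta D^2\big)\mathrm dt .$$
Another integration by parts gives
$$\int e^{-2\sigma t}w^{k-1}D\,\mathrm dt=\Big(\frac2k-1\Big)\sigma\int e^{-2\sigma t}w^k\,\mathrm dt .$$
Using this for $k=3$ and $k=4$, we obtain
$$\langle\dot r,\varphi\rangle\ge\int e^{-2\sigma t}\Big(\tfrac12\beta\sigma(1-\eta\sigma)w^4-\alpha(2-\eta\sigma)w^2D+\eta\rho(w)D^2\Big)\mathrm dt .$$
If $\beta=0$, then $\alpha=0$ and the integral vanishes. Otherwise, we complete the square in $w^2$ and use $\rho\ge-\nu$. In either case,
$$\langle\dot r,\varphi\rangle\ge-\nu\Big(\eta+\frac{2(2-\eta\sigma)^2}{\sigma(1-\eta\sigma)}\Big)\|D\|^2\ge-d\kappa\|D\|^2 .$$
Thus (12) gives $Q_\circ\|z\|\le\|z_{n-1}\|$.

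This argument did not use the equality $d=V'(y^*)$. It therefore also applies with $L$ in place of $d$ and $\rho=0$. We mark that replacement by a superscript $L$.

**Lemma 3.** *Under (C) and (S),*
$$\|z_n\|_{\sigma_*}\le\|z_{n-1}\|_{\sigma_*}/Q_n(\sigma_*).\tag{13}$$
*Without these conditions, $\|z_n\|_\sigma\le\|z_{n-1}\|_\sigma/Q^L_n(\sigma)$ whenever $\sigma$ is admissible for $\tau_n$ with slope $L$. In particular, this holds for all $n$ once $\sigma$ is large enough.*

### B. Optimal Velocity Functions

If $d=L$, then (S) holds with $\rho=0$. This covers the steepest headway of any OVF. It also covers every equilibrium on the sloping branch of the constant time-gap policy $V(y)=\min\{v_{\max},\max\{0,d(y-y_0)\}\}$.

Condition (S) also allows slopes larger than $d$. For the Bando OVF, $V(y)=V_0\tanh((y-y_m)/\tilde y)+\text{const}$, write $\theta=\tanh((y-y_m)/\tilde y)$, and let $\theta_*$ be its value at $y^*$. The function $\rho=(\theta^2-\theta_*^2)/(1-\theta_*^2)$ is quadratic in $w=V_0(\theta-\theta_*)$, and $V'=d(1-\rho)$. So (11) holds with
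$$\nu=\sinh^2\big((y^*-y_m)/\tilde y\big).$$
Under (C), the maximizer $\sigma_*$ is unique. Hence (C) persists under small changes of $d$, and $\nu_*$ varies continuously. Therefore, if (A1) and (C) hold at $y^*=y_m$, then (A1), (C) and (S) hold on an open interval of headways around $y_m$.

## V. The precursor

Having bounded the speed from above, we show that the non-linear terms cannot cancel the precursor. We assume (C), fix $h\in(0,1]$, and suppose only that
$$\|z_n\|_{\sigma_*}\le e^{-\sigma_*c(\sigma_*+h)n+o(n)}.\tag{14}$$
Under (S), inequality (13) gives (14) for every $h$.

*Step 1: Larger weights.* Put $\gamma(\sigma)=c(\max(\sigma,\sigma_*+h))$. We claim that
$$\|z_n\|_\sigma\le e^{-\sigma\gamma(\sigma)n+o(n)}\quad\text{for every }\sigma\ge\sigma_*.\tag{15}$$
Suppose that this holds at a weight $\sigma'$. With $\zeta=t-\gamma(\sigma')n$, estimates (3) and (5) give $|r_n(t)|\le e^{o(n)}\min(e^{\sigma'\zeta},e^{2\sigma'\zeta})$. Hence, locally uniformly for $\sigma=\operatorname{Re}s\in(\sigma',2\sigma')$,
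$$\|r_n\|_\sigma+|\hat r_n(s)|\le e^{-\sigma\gamma(\sigma')n+o(n)}.\tag{16}$$
By Lemma 2 and the quadratic growth of $Q_\tau$ on vertical lines, (4) gives
$$\|z_n\|_\sigma\le Q_n(\sigma)^{-1}\|z_{n-1}\|_\sigma+C_\sigma\|r_n\|_\sigma.\tag{17}$$
Therefore
$$\|z_n\|_\sigma\le e^{-\Lambda_n(\sigma)}\Big(\|z_0\|_\sigma+C_\sigma\sum_{k\le n}e^{\Lambda_k(\sigma)}\|r_k\|_\sigma\Big).$$
This is (15) at $\sigma$, because $\min(c(\sigma),\gamma(\sigma'))=\gamma(\sigma)$. Starting from (14), we reach any weight in finitely many steps.

*Step 2: The amplitude of the precursor.* By (4),
$$A_n(s):=\hat z_n(s)\prod_{k=1}^nQ_k(s)=\hat z_0(s)-\frac sd\sum_{k=1}^n\hat r_k(s)\prod_{i=1}^{k-1}Q_i(s).$$
Given $\sigma>\sigma_*+h$, choose $\sigma'$ with $\max(\sigma/2,\sigma_*+h)<\sigma'<\sigma$. Then $\gamma(\sigma')>c(\sigma)$. By (16), the terms of the sum decay geometrically, uniformly on a small complex disk about $\sigma$. Thus $A=\lim A_n$ is real analytic on $(\sigma_*+h,\infty)$.

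*Step 3: The amplitude is not identically zero.* For large real $\sigma$, we use (3), (5) and the second part of Lemma 3 to obtain
$$|\hat r_k(\sigma)|\le C\|u_k\|_{\sigma/2}^2\le\frac C{\sigma^2}\|z_0\|_{\sigma/2}^2\prod_{i=1}^{k-1}Q_i^L(\sigma/2)^{-2}.$$
Moreover, $Q_\tau(\sigma)/Q^L_\tau(\sigma/2)^2=O(\sigma^{-2})$, uniformly in $\tau$. Summing a geometric series gives
$$|A(\sigma)-\hat z_0(\sigma)|\le\frac C\sigma\sup|z_0|\int e^{-\sigma t}|z_0|\,\mathrm dt .$$
A maneuver begins with one sign, so $|\hat z_0(\sigma)|\big/\int e^{-\sigma t}|z_0|\,\mathrm dt\to1$ as $\sigma\to\infty$. Hence $A(\sigma)\ne0$ for large $\sigma$, and the zeros of $A$ are isolated.

*Step 4: Location of the precursor.* Choose $\sigma\in(\sigma_*+h,\sigma_*+2h)$ with $A(\sigma)\ne0$. At this point, $\sigma\hat u_n=e^{-\Lambda_n}(Q_nA_{n-1}-A_n)$ and $Q_n\ge1+\sigma/d$. Since $c(\sigma)\le c_*$, writing $\zeta=t-c_*n$ gives
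$$\int e^{-\sigma\zeta}|u_n(t)|\,\mathrm dt\ge e^{-o(n)}.$$
Because $c'(\sigma_*)=0$, we have $\gamma\ge c_*-Ch^2$ on $[\sigma_*,\sigma_*+3h]$. We apply (5) and (15) at the two weights $\sigma\pm h$. For large $n$, this yields
$$e^{-\sigma\zeta}|u_n(t)|\le e^{-h|\zeta|+Ch^2n}.$$
The region $|\zeta|>(C+1)hn$ thus contributes at most $2e^{-h^2n}/h$ to the integral. So the integrand is at least $e^{-o(n)}$ at some point of the remaining interval. We have proved the following.

**Lemma 4.** *Assume (C). There is a constant $C_1$, independent of $h$ and of the maneuver, with the following property. If (14) holds, then for every large $n$ there is a time $t_n$ with*
$$|t_n-c_*n|\le C_1hn,\qquad|u_n(t_n)|\ge e^{-C_1hn}.$$

## VI. The amplitude of the front

Lemma 4 still allows the deviation to tend to zero along the platoon. To exclude this, we show that a steep front cannot have a small amplitude.

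We assume (C), and fix a weight $\sigma_1\in(\sigma_*/2,\sigma_*)$ that is admissible for all $\tau\in\mathcal T$. Put $\sigma_2=(\sigma_1+\sigma_*)/2$. By Lemma 2, no $Q_\tau$ vanishes on $\operatorname{Re}s\ge\sigma_1$. So $\ell$ and $\Lambda_n$ extend analytically to this half-plane. By (A2) and equicontinuity, $\Lambda_n=n\ell+o(n)$ uniformly on its compact subsets.

### A. A division estimate

Fix $\Omega>0$, and let $\mathcal R$ be the rectangle $\sigma_1\le\operatorname{Re}s\le\sigma_*$, $|\operatorname{Im}s|\le\Omega+\sigma_*$. Let
$$K(s)=e^{\ell(s)-\bar cs},\qquad|\bar c-c_*|\le1,\qquad s_0=\sigma_2+j\omega,\qquad|\omega|\le\Omega .$$
Suppose that $g_{-m},\dots,g_m$ are analytic on $\mathcal R$, and that $Kg_k=g_{k-1}+f_k$ for $-m<k\le m$. We seek a bound for $g_0(s_0)$ that is uniform in $m$, even where $|K(s_0)|=1$.

Set $f_{-m}=Kg_{-m}$, $f_{m+1}=-g_m$ and $G(s,\vartheta)=\sum_{|k|\le m}g_k(s)e^{jk\vartheta}$. Then
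$$(K(s)-e^{j\vartheta})\,G(s,\vartheta)=\sum_{k=-m}^{m+1}f_k(s)e^{jk\vartheta}.\tag{18}$$
The function $K$ is not constant, since it grows on vertical lines. So, for each $\vartheta$, some circle in $\mathcal R$ centered at $s_0$ avoids the zeros of $K-e^{j\vartheta}$. By compactness, there are finitely many open arcs $I_l$ covering $\mathbb R/2\pi\mathbb Z$, and circles $\mathcal C_l$, such that $|K(s)-e^{j\vartheta}|$ is bounded below on $\mathcal C_l\times I_l$. The same arcs and radii serve for nearby $(s_0,\bar c)$. By compactness again, the constants below are uniform in $(s_0,\bar c)$.

Take a smooth partition of unity subordinate to the arcs, with supports at distance greater than some $\varrho>0$ from their ends. Convolve each member with the uniform probability densities on $[-a_i,a_i]$, where $a_i=\varrho/(2\sqrt{im})$ and $1\le i\le m$. Since $\sum a_i\le\varrho$, the resulting functions $\psi_l$ still form a partition of unity subordinate to the arcs. The derivative of the $i$th density is a measure of total variation $1/a_i$. Hence
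$$|\psi_l^{(p+2)}|\le C\prod_{i\le p}a_i^{-1}\le C\big(2\sqrt{pm}/\varrho\big)^p,\qquad1\le p\le m,$$
and the derivatives of order at most two are bounded by $C$.

On $\mathcal C_l\times I_l$, Cauchy's estimate gives $|\partial_\vartheta^p(K-e^{j\vartheta})^{-1}|\le C^{p+1}p!$. Let $\Psi_{l,s}(\vartheta)=\psi_l(\vartheta)/(K(s)-e^{j\vartheta})$. Since $p\le\sqrt{pm}$, Leibniz's rule gives
$$|\Psi_{l,s}^{(p+2)}|\le C(C_0\sqrt{pm})^p,\qquad0\le p\le m,$$
for some $C_0\ge1$, where $0^0=1$. For $0<|k|\le m+1$, we integrate by parts $p+2$ times, with $p=\lfloor k^2/(e^2C_0^2m)\rfloor\le m$. Writing $b=(eC_0)^{-2}$, we obtain
$$\Big|\int\Psi_{l,s}(\vartheta)e^{jk\vartheta}\,\mathrm d\vartheta\Big|\le\frac{Ce^{-bk^2/m}}{1+k^2}.$$
This is also true for $k=0$.

Finally, $2\pi g_0(s_0)=\sum_l\int\psi_l(\vartheta)G(s_0,\vartheta)\,\mathrm d\vartheta$. In the $l$th term, we replace $G(s_0,\vartheta)$ by its mean over $\mathcal C_l$ and use (18). Summing over $k$ proves the following.

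**Lemma 5.** *There are constants $b,C>0$, depending on $\Omega$ but not on $m$, $\bar c$, $s_0$ or the $g_k$, such that*
$$|g_0(s_0)|\le C\max_{-m<k\le m}e^{-bk^2/m}\sup_{\mathcal R}|f_k|+Ce^{-bm}\sup_{\mathcal R}\big(|g_{-m}|+|g_m|\big).$$

### B. Exclusion of small fronts

We treat two cases together.

- *Periodic case:* the sequence $(\tau_n)$ is periodic. Identical drivers are included. The threshold $\epsilon$ is chosen below.
- *Affine case:* $V$ is affine on $[y^*-\epsilon,y^*+\epsilon]$.

Fix $\delta\in(0,1/4]$. Let $\lambda>0$ be a small constant, depending only on the model, and let $h$ be a sufficiently small multiple of $\lambda\delta$. Assume (14). Put $m=\lfloor\delta N\rfloor$ and $T=c_*(N+5m)$. Suppose, for a contradiction, that $T_N(\epsilon)>T+1$ for arbitrarily large $N$.

*Step 1: Cutting off the future.* Let $0\le\chi\le1$ be a translate of a fixed smooth function, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. For $N\le k\le N+4m$, put $\Xi_k=\chi\xi_k$ and $U_k=\chi u_k$. Then $|U_k|\le\epsilon$. By (2),
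$$\xi_k(t)+\frac{\dot\xi_k(t)}d+\frac{\ddot\xi_k(t+\tau_k)}{ad}=\xi_{k-1}(t)-\frac{r_k(t)}d .$$
Hence, for $k>N$,
$$Q_k\hat\Xi_k=\hat\Xi_{k-1}+\hat E_k,\qquad E_k=-d^{-1}r_k\mathbf 1_{t\le T}+e_k.\tag{19}$$
Here $e_k$ is supported in $[T-\tau_k,T+1]$, and $|e_k|\le CN$ by (3).

We use (5) and (14) for $t\le c_*k$. For $t\ge c_*k$, we use $|U_k|\le\epsilon$ and $|\Xi_k|\le CN$. For small $h$ and large $N$, this gives
$$|U_k(t)|+|\Xi_k(t)|\le e^{\sigma(t-c_*k)+hN},\qquad\sigma_1\le\sigma\le\sigma_*.\tag{20}$$

*Step 2: Choosing a vehicle.* Define $X_k$ by
$$\max_te^{-\sigma_1t}|U_k(t)|=\epsilon e^{-\sigma_1X_k}.$$
The times $t_k$ of Lemma 4 lie before $T$, since $T-c_*k\ge c_*m$. That lemma and (20) give
$$|X_k-c_*k|\le ChN\le\lambda m .$$
Let $n$ minimize $X_k-c_*k+2\lambda(k-N-2m)^2/m$ over $N\le k\le N+4m$. Comparison with $k=N+2m$ shows that $|n-N-2m|\le m$. Put $\bar c=c_*-4\lambda(n-N-2m)/m$. Then $|\bar c-c_*|\le4\lambda$, and minimality gives
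$$X_{n+k}\ge X_n+\bar ck-2\lambda k^2/m,\qquad|k|\le m.\tag{21}$$

*Step 3: The moving frame.* Define
$$g_k=e^{s(X_n+\bar ck)}\hat\Xi_{n+k},\qquad f_k=e^{s(X_n+\bar c(k-1))}\hat E_{n+k},\qquad K_k=Q_{n+k}e^{-\bar cs}.$$
Equation (19) becomes $K_kg_k=g_{k-1}+f_k$ for $-m<k\le m$.

For $t\le T$, estimate (3) gives $|r_i(t)|\le C\epsilon^2\min(1,e^{2\sigma_1(t-X_i)})$ for each vehicle $i$ under consideration. Since $\sigma_*<2\sigma_1$, the transform of $r_i\mathbf 1_{t\le T}$ has modulus at most $C\epsilon^2e^{-X_i\operatorname{Re}s}$ on the strip $\sigma_1\le\operatorname{Re}s\le\sigma_*$. In the affine case, this transform is zero. Accordingly, let $\iota=1$ in the periodic case and $\iota=0$ in the affine case.

We have $|X_n+\bar ck-c_*(n+k)|\le5\lambda m$. So (20) and (21) give, on the strip,
$$|g_k|\le e^{C\lambda m},\qquad|f_k|\le C\iota\epsilon^2e^{C\lambda k^2/m}+e^{-\sigma_1c_*m/2}.\tag{22}$$
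The last term accounts for $e_{n+k}$.

*Step 4: Estimating the front.* We claim that, on the line $s=\sigma_2+j\omega$,
$$|g_0(s)|+|g_{-1}(s)|\le\frac{C\iota\epsilon^2+o(1)}{1+\omega^2},\tag{23}$$
where $o(1)\to0$ as $N\to\infty$, uniformly in $\omega$.

Choose $\Omega\ge1$ so that $|K_k|\ge\max(2,\omega^2/C)$ whenever $|\omega|\ge\Omega$ and $|\bar c-c_*|\le1$. For such $\omega$, iteration of the recursion gives
$$|g_0|+|g_{-1}|\le\frac C{\omega^2}\Big(2^{-m}|g_{-m}|+\sum_{-m<k\le0}2^k|f_k|\Big).$$
By (22), this proves (23) if $\lambda$ is small.

For $|\omega|\le\Omega$, define $\Pi_k$ by $\Pi_0=1$ and $\Pi_k/\Pi_{k-1}=Q_{n+k}e^{-\ell}$. Then
$$K\,\Pi_kg_k=\Pi_{k-1}g_{k-1}+\Pi_{k-1}f_k .$$
On $\mathcal R$, we have $|\Pi_k|\le C$ in the periodic case and $|\Pi_k|\le e^{o(N)}$ in the affine case. Take $\lambda$ so small that $C\lambda\le b/2$ in (22). In both cases, Lemma 5 applied to $\Pi_kg_k$ gives $|g_0|\le C\iota\epsilon^2+o(1)$. The same bound follows for $g_{-1}=K_0g_0-f_0$. This proves (23).

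*Step 5: The contradiction.* Since $e^{sX_n}\hat U_n=e^{\bar cs}g_{-1}-g_0$, Laplace inversion gives
$$|U_n(t)|\le\big(C_2\iota\epsilon^2+o(1)\big)e^{\sigma_2(t-X_n)},$$
where $C_2$ depends only on the model. By the definition of $X_n$, there is a time at which $|U_n(t)|=\epsilon e^{\sigma_1(t-X_n)}$. This time satisfies $t\le X_n$, because $|U_n|\le\epsilon$. As $\sigma_2>\sigma_1$, we conclude that
$$\epsilon\le C_2\iota\epsilon^2+o(1).$$
This is impossible in the affine case. In the periodic case, it is impossible for $\epsilon=1/(2C_2)$. We have proved the following.

**Lemma 6.** *Assume (C), and suppose that the delays are periodic or that $V$ is affine near $y^*$. There is an $\epsilon_0>0$, and for each $\delta\in(0,1/4]$ an $h>0$, both independent of the maneuver, such that (14) implies*
$$\limsup_{N\to\infty}T_N(\epsilon_0)/N\le(1+5\delta)c_* .$$
*Any $\epsilon_0$ for which $V$ is affine on $[y^*-\epsilon_0,y^*+\epsilon_0]$ has this property.*

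## VII. The speed of the jam

### A. The exact speed

Assume (C) and (S). Iterating (13) gives $\|z_n\|_{\sigma_*}\le\|z_0\|_{\sigma_*}e^{-\Lambda_n(\sigma_*)}$, where $\Lambda_n(\sigma_*)=\sigma_*c_*n+o(n)$. With (5), this bounds $u_n$ pointwise. It also gives (14) for every $h$. We may therefore let $h\to0$ in Lemma 4, by a diagonal argument, and let $\delta\to0$ in Lemma 6. This proves our main result.

**Theorem 1.** *Assume (A1), (A2), (C) and (S). The following statements hold for every maneuver.*

*(i) For all $n\ge1$ and all $t$,*
$$|y_n(t)-y^*|\le\sqrt{2/\sigma_*}\;\|z_0\|_{\sigma_*}\,e^{\sigma_*t-\Lambda_{n-1}(\sigma_*)}.$$
*Hence $\liminf T_N(\epsilon)/N\ge c_*$ for every $\epsilon>0$.*

*(ii) There are times $t_n=c_*n+o(n)$ with $|y_n(t_n)-y^*|\ge e^{-o(n)}$.*

*(iii) Suppose also that the delays are periodic, or that $V$ is affine near $y^*$. Then, with the maneuver-independent threshold $\epsilon_0$ of Lemma 6,*
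$$\lim_{N\to\infty}\frac{T_N(\epsilon)}N=\max_{\sigma>0}\frac1\sigma\int\log\Big(1+\frac\sigma d+\frac{\sigma^2e^{\sigma\tau}}{ad}\Big)\mathrm d\mu(\tau),\qquad0<\epsilon\le\epsilon_0 .$$

### B. Equilibria that violate the slope condition

We now drop (S), and keep the hypotheses of Lemma 6. Fix $\delta\in(0,1/4]$ and the corresponding $h$. Suppose that $\liminf T_N(\epsilon)/N>(1+5\delta)c_*$ for some $\epsilon\le\epsilon_0$. Then, for large $n$, we have $|u_n(t)|<\epsilon$ whenever $t\le c_*n$. By (3),
$$\|r_n\|_{\sigma_*}\le C\epsilon\|u_n\|_{\sigma_*}+Cne^{-\sigma_*c_*n}.$$
Inequality (17) holds at $\sigma_*$ by Lemma 2. Combining it with (5) gives, for small $\epsilon$,
$$\|z_n\|_{\sigma_*}\le e^{C\epsilon}Q_n(\sigma_*)^{-1}\|z_{n-1}\|_{\sigma_*}+Cne^{-\sigma_*c_*n}.$$
Hence $\|z_n\|_{\sigma_*}\le e^{-(\sigma_*c_*-C\epsilon)n+o(n)}$. If $C\epsilon\le\sigma_*(c_*-c(\sigma_*+h))$, then (14) holds, and Lemma 6 contradicts our supposition. A bound in the other direction follows from (5) and the second part of Lemma 3. After renaming $\delta$, we obtain the following.

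**Theorem 2.** *Assume (A1), (A2) and (C), and suppose that the delays are periodic or that $V$ is affine near $y^*$. For each $\delta>0$ there is an $\epsilon_\delta>0$ such that, for every maneuver and $0<\epsilon\le\epsilon_\delta$,*
$$\liminf_{N\to\infty}T_N(\epsilon)/N\le c_*+\delta .$$
*If (C) also holds with $L$ in place of $d$, then this lower limit is at least $c_*^L$.*

### C. Discussion

The following comments refer to the setting of Theorem 1(iii).

1. *Direction of travel.* By (3), (5) and (13), the vehicle at the front is within $o(N)$ of its unperturbed position. So the front moves along the road with asymptotic velocity $v^*-y^*/c_*$. It travels upstream exactly when $c_*<y^*/v^*$. By (6), it passes through the platoon more slowly than the kinematic wave, which takes time $1/d$ per vehicle.

2. *The Hopf boundary.* A spreading jam does not require a loss of local stability. The theorem covers zero delay, where every finite platoon is locally stable [1]. For identical drivers with $0<a\tau\le1/2$, it also covers arbitrarily large $d$, beyond the Hopf boundary. The maximum in (6) is unique and non-degenerate, so $c_*$ is analytic across that boundary.

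3. *Equilibration time.* Apply (i) and (iii) with $N$ replaced by $\lfloor(1-\delta)N\rfloor$, and let $\delta\to0$. A platoon of $N$ vehicles cannot settle into the $\epsilon$-band around its equilibrium before time $c_*N-o(N)$. This holds for every fixed maneuver, however small or brief.

4. *Design.* The time $c_*$ decreases with $a$ and $d$, and increases with the delays. It depends on the delays only through $\mu$. Since $\log Q_\tau(\sigma)$ is strictly convex in $\tau$, a non-degenerate $\mu$ gives a strictly slower front than a common delay with the same mean.

5. *An example.* For $a=d=1\ \mathrm s^{-1}$, the formula gives $c_*\approx1.12$ s per vehicle when $\tau=0$, and $c_*\approx1.32$ s when $\tau=0.5$ s. Both platoons are locally stable, and the kinematic value is $1$ s.

## VIII. Concluding remarks

Under explicit conditions on the delays and the OVF, we proved that the upstream front of a phantom jam in the non-linear MOVM travels exactly at the linear signal velocity. The proof has three parts. A non-linear driver amplifies no more than a linear one in the relevant weighted norm. The precursor cannot be canceled, because its amplitude is a non-zero analytic function. Finally, a steep front cannot remain small.

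### Avenues for further research

When the delays are not periodic and the OVF is not affine near the equilibrium, we obtained only parts (i) and (ii) of Theorem 1. A fixed threshold in that case remains open.

Far from the steepest headway, we expect some fronts to be pushed faster than the linear prediction. We have not proved this, and we do not claim that (C) or (S) is necessary. The downstream edge of the jam, which would give the exact equilibration time, also remains to be determined.
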